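\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\def\U{\mathrm{U}}
\def\Spkn{\mathrm{Sp}(2k,2n)}
\def\SpZ{\mathrm{Sp}_{\Z}(2k,2n)}
\def\calH{\mathcal{H}}
\def\calM{\mathcal{M}}
\def\calP{\mathcal{P}}
\def\calV{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}

\title{Symplectic eigenvalues of positive-semidefinite matrices\\ and trace minimization over the integers}
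\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace minimization theorem expresses the sum of the $k$ smallest symplectic eigenvalues through a minimum over real symplectic matrices. We ask whether integer symplectic matrices give the same infimum. For positive-definite matrices, they almost never do. We show that for singular positive-semidefinite matrices they almost always do, and we determine the exceptional kernels. We also find the exact exponent of convergence for almost every $2n\times 2n$ matrix of nullity $2m$, provided that $n\geq 4m$ and $k\geq m$.
\end{abstract}

\section{Introduction}
A matrix $X\in\R^{2n\times 2k}$ with $1\leq k\leq n$ is called \emph{symplectic} if
$$
X^TJ_{2n}X=J_{2k},\qquad\mbox{where}\quad J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
$$
These matrices form a manifold $\Spkn$ of dimension $4nk-k(2k-1)$. Its set of integer points will be denoted by $\SpZ$. For $k=n$, the two sets are groups, which we call $G$ and $\Gamma$. A subspace of $\R^{2n}$ is \emph{symplectic} if the form $\omega(x,y)=x^TJ_{2n}y$ is nondegenerate on it.

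Let $A$ be a $2n\times2n$ symmetric positive-semidefinite (spsd) matrix whose kernel is symplectic of dimension $2m<2n$. Williamson's theorem extends to such matrices \cite{JainM22,SonS22}: there is $S\in G$ with
\begin{equation}\label{eq:will}
S^TAS=A_0:=\diag(D,D),\qquad D=\diag(d_1,\ldots,d_n),
\end{equation}
where $0=d_1=\cdots=d_m<d_{m+1}\leq\cdots\leq d_n$ are the \emph{symplectic eigenvalues} of $A$. The trace minimization theorem reads
\begin{equation}\label{eq:real}
\min_{X\in\Spkn}\tr(X^TAX)=2\sum_{j=1}^kd_j.
\end{equation}
It was proved in \cite{Hiro06,BhatJ15} for $m=0$ and by Son and Stykel \cite{SonS22} in general. It underlies numerical methods for symplectic eigenvalues \cite{SonAGS21,WangXL26} and has a weighted version \cite{Son25}. In all these works, $X$ is real.

If the phase space carries the lattice $\Z^{2n}$, as it does for a symplectic torus, then only integer changes of coordinates are admissible. It is therefore natural to ask whether
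\begin{equation}\label{eq:int}
\mu_k(A):=\inf_{X\in\SpZ}\tr(X^TAX)\quad\mbox{is equal to}\quad 2\sum_{j=1}^kd_j.
\end{equation}
We have not found this question in the literature. For a positive-definite matrix, the traces in \eqref{eq:int} form a discrete set, and equality is an accident. The singular matrices of \cite{SonS22} behave differently, because the symplectic group of the kernel is a noncompact group of symmetries of the trace.

In this paper, we show that \eqref{eq:int} holds for all $k$ under an explicit irrationality condition on the kernel, and we describe what happens for the other kernels when $k>m$ (Theorem~\ref{theo:class}). For $4\times4$ matrices, one family of exceptions is governed by sums of three squares (Corollary~\ref{cor:four}). Our main result, Theorem~\ref{theo:rate}, is quantitative. Let $m\geq1$, $n\geq4m$ and $k\geq m$. Then, for almost every $A$, the best integer matrix of norm at most $T$ misses the minimum \eqref{eq:real} by
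\begin{equation}\label{eq:c}
T^{-2m(m+1)/c+o(1)},\qquad\mbox{where}\quad c=4k(n-k)+k(k+1)-m(m+1).
\end{equation}

The qualitative part rests on Ratner's theorem, which is the usual tool for problems of Oppenheim type; see \cite{Sarg14} for an orthogonal analogue. For $m=n-1$, the orbit closures that we need were studied in connection with periods of abelian differentials by Kapovich \cite{Kapo20} and by Calsamiglia, Deroin and Francaviglia \cite{CalsDF23}. Real quadratic fields already appear there when $n=2$.

The quantitative part follows the scheme of Ghosh, Gorodnik and Nevo \cite{GhosGN18}. Their theorem gives optimal exponents when the symmetry group acts on the mean-zero functions in $L^2(G/\Gamma)$ by a tempered representation. This fails in our problem when $m\geq2$. For the action of $\mathrm{SL}_n(\Z[1/p])$ on a symmetric space, the same obstacle was overcome in \cite{JanaK22,AssiJ25} by showing that the nontempered spectrum is sparse. We use this principle too, but obtain the sparsity differently. The nontempered part has low rank in the sense of Howe \cite{Howe82} and so satisfies many differential equations, and we count the Taylor polynomials of their solutions.

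We close the introduction with some notation. The subscript of $J$ is dropped, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\lesssim$ means inequality up to a constant factor. The complement $W^\perp$ of a subspace $W$ and the word \emph{isotropic} always refer to $\omega$. We identify $(x,y)\in\R^{2k}$ with $x+\mathrm iy\in\C^k$, so that the unitary group $\U(k)$ consists of the orthogonal symplectic matrices. With the canonical unit vectors $\e_j$, we put
$$
E=[\e_1,\ldots,\e_k,\e_{n+1},\ldots,\e_{n+k}],\qquad W_0=\ker A_0.
$$
Then $\Spkn=GE$. Also $\SpZ=\Gamma E$, since the complement of a unimodular sublattice of $(\Z^{2n},\omega)$ is unimodular and thus has a symplectic basis. For a vector $w$, let $N_w=ww^TJ$. For a subspace $W$, let $H_W\subset G$ be the group generated by the transvections $I+tN_w$ with $w\in W$ and $t\in\R$. If $W$ is symplectic, then $H_W$ is the symplectic group of $W$, acting trivially on $W^\perp$. We abbreviate $H=H_{W_0}$. Finally, note that
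\begin{equation}\label{eq:inv}
h^TAh=A\qquad\mbox{for all } h\in H_{\ker A}.
\end{equation}

\section{Williamson's diagonal form and integer symplectic matrices}
By \eqref{eq:inv} and continuity, $\mu_k(A)$ is the infimum of $\tr(E^Tg^TAgE)$ over all $g$ in the closure of $H_W\Gamma$, where $W=\ker A$. In this section, we compute this closure for two kinds of kernels. Recall that a matrix $M$ is \emph{skew-Hamiltonian} if $M^TJ=JM$.

\begin{definition}
A subspace $W\subset\R^{2n}$ is called \emph{generic} if it lies neither in a rational hyperplane nor in an eigenspace of a nonscalar rational skew-Hamiltonian matrix. It is called \emph{quadratic} if it is an eigenspace of a rational skew-Hamiltonian matrix whose minimal polynomial has degree two and real irrational roots.
\end{definition}

A subspace is generic as soon as it contains a vector $w$ whose products $w_iw_j$, $i\leq j$, are linearly independent over $\Q$. Thus, almost every subspace of a given positive dimension is generic, whereas $\{0\}$ is not. In the quadratic case, the two eigenspaces are Galois conjugate and $\omega$-orthogonal. Hence, they are $W$ and $W^\perp$, and both are symplectic of dimension $n$.

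We need the following form of Ratner's orbit closure theorem and a standard property of transvections.

\begin{theorem}[{\cite{Ratn91}, \cite[Proposition 3.2]{Shah91}}]\label{theo:ratner}
Let $H'\subset G$ be generated by unipotent one-parameter subgroups, and let $\mathbf L$ be the smallest algebraic subgroup defined over $\Q$ that contains $H'$. Then the closure of $H'\Gamma$ is $\mathbf L(\R)^\circ\,\Gamma$, where $\mathbf L(\R)^\circ$ is the identity component of $\mathbf L(\R)$.
\end{theorem}

\begin{lemma}\label{lem:full}
Let $\mathfrak l\subset\mathfrak{sp}(2n,\C)$ be a Lie subalgebra. Call a subspace $V\subset\C^{2n}$ \emph{full} if $N_v\in\mathfrak l$ for all $v\in V$. If $V$ and $V'$ are full and not $\omega$-orthogonal, then $V+V'$ is full.
\end{lemma}
\begin{proof}
We have $[N_v,N_{v'}]=\omega(v,v')(N_{v+v'}-N_v-N_{v'})$. Hence, $N_{v+v'}\in\mathfrak l$ whenever $\omega(v,v')\neq0$, and such pairs are dense in $V\times V'$.
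\end{proof}

\begin{proposition}\label{prop:closure}
The closure of $H_W\Gamma$ is $G$ if $W$ is generic, and it is $H_WH_{W^\perp}\Gamma$ if $W$ is quadratic.
\end{proposition}
\begin{proof}
Let $\mathbf L$ be as in Theorem~\ref{theo:ratner} for $H'=H_W$, and let $\mathfrak l$ be its complex Lie algebra. The complexification of $W$ is full. Since $\mathfrak l$ is defined over $\Q$, every field automorphism of $\C$ maps full subspaces to full subspaces.

Let $W$ be generic, and let $V\supset W$ be a maximal full subspace. Its conjugates are maximal full subspaces as well. By Lemma~\ref{lem:full}, any two of them are equal or $\omega$-orthogonal. Their sum is stable under all automorphisms of $\C$, so it is defined over $\Q$. As it contains $W$, it equals $\C^{2n}$. It follows that $\omega$ is nondegenerate on each conjugate and that $\C^{2n}$ is their direct sum.

Consider the space of all matrices that act as a scalar on each conjugate. These matrices are skew-Hamiltonian, and each has an eigenspace containing $W$. The space is stable under all automorphisms of $\C$, so it has a rational basis. Since $W$ is generic, the space consists of scalar matrices. Hence, $V=\C^{2n}$ and $\mathfrak l=\mathfrak{sp}(2n,\C)$.

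If $W$ is quadratic, then its conjugate $W^\perp$ is also full. On the other hand, $\mathbf L$ lies in the centralizer of the rational matrix defining $W$. Therefore, $\mathbf L(\R)^\circ=H_WH_{W^\perp}$.
\end{proof}

In particular, if the symplectic kernel of $A$ is generic, then there are $\gamma_i\in\Gamma$ such that $\gamma_i^TA\gamma_i$ converges to Williamson's diagonal form of $A$.

\section{Trace minimization theorem over the integers}
We can now answer the question \eqref{eq:int}. The spsd matrices with a given symplectic kernel $W$ correspond to the positive-definite forms on $W^\perp$. The words ``almost every'' below refer to the Lebesgue measure on this open cone.

\begin{theorem}\label{theo:class}
Let $W$ be a symplectic subspace of dimension $2m$ with $0\leq m<n$, and let $A$ range over the spsd matrices with kernel $W$.
\begin{enumerate}
\item If $W$ is generic, then \eqref{eq:int} holds for every $A$ and every $k$.
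\item If $W$ is quadratic and $k>m$, then \eqref{eq:int} holds if and only if $k=n$ and $\gamma^{-1}W$ is $J$-invariant for some $\gamma\in\Gamma$.
\item If $W$ is neither generic nor quadratic and $k>m$, then \eqref{eq:int} fails for almost every $A$.
\end{enumerate}
\end{theorem}

The proof requires a description of the near-minimizers in \eqref{eq:real}. Define
$$
F(Y)=\tr(Y^TA_0Y)-2\sum_{j=1}^kd_j,\qquad Y\in\Spkn.
$$
Then $F(hYu)=F(Y)$ for $h\in H$ and $u\in\U(k)$. We say that there is a \emph{gap at $k$} if $k=n$ or $d_k<d_{k+1}$. The group $\U(n-m)$ is understood to act on the last $n-m$ coordinates of $\C^n$. The next lemma is a quantitative form of the majorization argument behind \eqref{eq:real}; cf.\ \cite{Hiro06,BhatJ15}.

\begin{lemma}\label{lem:near}
Let $k\geq m$, let $\eps\geq0$ be small enough, and let $F(Y)\leq\eps^2$. Then there are $h\in H$, $u\in\U(k)$ and $v\in\U(n-m)$ such that
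$$
\|h^{-1}Yu-vE\|\lesssim\eps\qquad\mbox{and}\qquad\|h\|\lesssim\|Y\|,
$$
with constants depending only on $D$. If there is a gap at $k$, then one can take $v=I$.
\end{lemma}
\begin{proof}
Write $Y$ as the map $z\mapsto Pz+Q\bar z$ from $\C^k$ to $\C^n$, and let $p_j$ and $q_j$ be the rows of $P$ and $Q$. Evaluating $\omega$ on the images of $z$ and $\mathrm iz$ gives $\|Pz\|^2-\|Q\bar z\|^2=\|z\|^2$. Thus, $P^*P\geq I$. Restricting $P$ to the kernel of its first $i$ rows, we get $\sum_{j>i}\|p_j\|^2\geq\max(k-i,0)$. With $d_0=0$, summation by parts yields
\begin{equation}\label{eq:abel}
\frac12F(Y)=\sum_{j>m}d_j\|q_j\|^2+\sum_{i=m}^{n-1}(d_{i+1}-d_i)\Big(\sum_{j>i}\|p_j\|^2-\max(k-i,0)\Big),
\end{equation}
where every term is nonnegative. Hence, $q_j=O(\eps)$ for $j>m$, and $\sum_{j>m}\|p_j\|^2\leq k-m+O(\eps^2)$.

After replacing $Y$ by a suitable $Yu$, we have
$$
P=\begin{bmatrix}P_{11}&0\\P_{21}&P_{22}\end{bmatrix},\qquad P_{11}\in\C^{m\times m}.
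$$
Since $P_{22}^*P^{}_{22}\geq I_{k-m}$, it follows that $P_{21}=O(\eps)$ and that the singular values of $P_{22}$ are $1+O(\eps^2)$. Therefore, the last $n-m$ complex components of $Y$ agree with those of some $vE$ up to $O(\eps)$. If there is a gap at $k$, then \eqref{eq:abel} also gives $p_j=O(\eps)$ for $j>k$, and a further change of $u$ makes $v=I$.

Let $Y_1$ and $Y_2$ be the real matrices of the blocks $\C^m\to\C^m$ and $\C^{k-m}\to\C^m$ of $Y$. From $Y^TJY=J$, we obtain $Y_1^TJY^{}_1=J+O(\eps)$ and $Y_1^TJY^{}_2=O(\eps)$. By the implicit function theorem, $Y_1^TJY^{}_1=R^TJR$ for some $R=I+O(\eps)$. Then $h=Y_1R^{-1}$ is symplectic, $h^{-1}Y_1=R$, and $h^{-1}Y_2=J^TR^{-T}Y_1^TJY^{}_2=O(\eps)$. Viewed as an element of $H$, this $h$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:class}]
The first statement follows from Proposition~\ref{prop:closure} and \eqref{eq:real}.

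For the other two, let $S$ be as in \eqref{eq:will}, so that $SW_0=W$ and $SHS^{-1}=H_W$. Suppose that \eqref{eq:int} holds, and let $X_i\in\SpZ$ be a minimizing sequence. If an integer matrix $M$ commutes with $H_W$, then $X^TJMX$ does not change when $X$ is multiplied from the left by an element of $H_W$. We apply Lemma~\ref{lem:near} to $S^{-1}X_i$ and pass to a subsequence along which $u$ and $v$ converge. The integer matrices $X_i^TJMX^{}_i$ then converge, so they are eventually constant. Thus,
\begin{equation}\label{eq:limit}
X_i^TJMX^{}_i=u\,(SvE)^TJM(SvE)\,u^T\qquad\mbox{for large } i.
\end{equation}
Note also that a skew-Hamiltonian matrix $M$ acting on $W$ as a scalar $\theta$ commutes with $H_W$, since $MN_w=\theta N_w=N_wM$ for $w\in W$.

Let $W$ be quadratic, defined by an integer matrix $M$ with eigenvalues $\theta$ on $W$ and $\theta'$ on $W^\perp$. Then \eqref{eq:limit} becomes
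$$
J^TX_i^TJMX^{}_i=u\,\diag(\theta I_m,\theta'I_{k-m},\theta I_m,\theta'I_{k-m})\,u^T.
$$
The left-hand side is an integer matrix, so $\theta$ and $\theta'$ have equal multiplicities. Hence, $k=2m=n$. The left-hand side is now $X_i^{-1}MX^{}_i$, and the right-hand side commutes with $J$. Therefore, $X_i^{-1}W$ is $J$-invariant. Conversely, if $\gamma^{-1}W$ is $J$-invariant, then it equals $uW_0$ for some $u\in\U(n)$. The matrix $Su^{-1}\gamma^{-1}$ preserves $W$ and so lies in $H_WH_{W^\perp}$. By Proposition~\ref{prop:closure}, the minimizer $Su^{-1}$ belongs to the closure of $H_W\Gamma$. This proves the second statement.

Let $W$ be neither generic nor quadratic. We claim that some integer matrix $M$ commutes with $H_W$ and restricts to a nonscalar map of $W^\perp$. If $W$ lies in a rational hyperplane, then $W^\perp$ contains an integer vector $z\neq0$, and $M=N_z$ will do. Otherwise, $W$ lies in an eigenspace of a nonscalar integer skew-Hamiltonian matrix $M$. If this $M$ were scalar on $W^\perp$, then $W$ would be rational or quadratic, and both cases are excluded.

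Put $\Phi(X)=\|X^TJMX\|_F^2$ and fix $S_0\in G$ with $S_0W_0=W$. The matrices with kernel $W$ are
\begin{equation}\label{eq:param}
A=(S_0s)^{-T}\diag(D,D)(S_0s)^{-1},\qquad s\in H_{W_0^\perp}.
\end{equation}
By \eqref{eq:limit} with $v=I$, if there is a gap at $k$ and \eqref{eq:int} holds, then $\Phi(S_0sE)$ is an integer. Choose $y\in W^\perp$ with $My\notin\R y$. Then $\omega(x,My)$ is unbounded on $\{x\in W^\perp:\omega(x,y)=1\}$. As $k>m$, each such pair $x,y$ occurs among the columns of some $S_0sE$. Thus, $s\mapsto\Phi(S_0sE)$ is a nonconstant analytic function on a connected group, and it takes integer values only on a null set. The numbers $d_{m+1},\ldots,d_n$ are distinct for almost every $A$, and there the parametrization \eqref{eq:param} is a submersion. The third statement follows.
\end{proof}

For $n=2$, the quadratic case can be made explicit. Modulo integer multiples of $I$, the integer skew-Hamiltonian matrices are
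\begin{equation}\label{eq:humbert}
M=\begin{bmatrix}B&pJ_2\\qJ_2&B^T\end{bmatrix},\qquad B=\begin{bmatrix}b&a\\a'&0\end{bmatrix}.
\end{equation}
They satisfy $(2M-bI)^2=\Delta I$ with $\Delta=b^2+4(aa'-pq)$. We call $M$ \emph{primitive} if $\gcd(a,a',b,p,q)=1$. A quadratic plane $W$ is an eigenspace of a primitive $M$, which is unique up to sign, and we call $\Delta$ the \emph{discriminant} of $W$. Humbert's lemma \cite{Humb99}, \cite[Section 4]{BirkW03} states that, modulo multiples of $I$, the primitive matrices with a given $\Delta>0$ form one conjugacy class under $\Gamma$.

\begin{corollary}\label{cor:four}
Let $A$ be a $4\times4$ spsd matrix whose kernel is quadratic with discriminant $\Delta$. Then
$$
\mu_2(A)=\begin{cases}2d_2\sqrt{1+1/\Delta}&\mbox{if } \Delta\equiv0,\,16\mbox{ or }28\pmod{32},\\ 2d_2&\mbox{otherwise.}\end{cases}
$$
\end{corollary}
\begin{proof}
By \eqref{eq:will}, $A=d_2J(xx^T+yy^T)J^T$ for a symplectic basis $x,y$ of $W^\perp$, where $W=\ker A$. By Proposition~\ref{prop:closure}, $\mu_2(A)/d_2$ is therefore the infimum of $\|x\|^2+\|y\|^2$ over all symplectic bases $x,y$ of all planes $\gamma^{-1}W^\perp$ with $\gamma\in\Gamma$. For a fixed plane, the minimum is twice the area spanned by $x$ and $y$. This equals $\sqrt2\,\|\Pi\|_F$, where $\Pi=(yx^T-xy^T)J$ is the projector onto the plane along its complement. If the plane is an eigenspace of \eqref{eq:humbert}, then $2\Pi=I\pm(2M-bI)/\sqrt\Delta$, and
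$$
\sqrt2\,\|\Pi\|_F=2\sqrt{1+\nu/\Delta},\qquad \nu=(a-a')^2+(p+q)^2.
$$
By Humbert's lemma, it remains to minimize $\nu$ over all primitive $M$ with the given $\Delta$.

The value $\nu=0$ occurs exactly when $\Delta=b^2+4a^2+4p^2$ with $\gcd(a,b,p)=1$. By the Legendre--Gauss theorem, a positive integer is a sum of three squares without a common factor if and only if it is not $0$, $4$ or $7$ modulo $8$. Applied to $\Delta$, this gives $\nu=0$ whenever $\Delta\equiv1\pmod4$. If $4\mid\Delta$, we apply it to $\Delta/4$, and find that $\nu=0$ is impossible exactly in the three listed classes. In these classes, we can write $\Delta+1=b^2+(2a-1)^2+4p^2$. The choice $a'=a-1$, $q=-p$ then gives a primitive matrix with $\nu=1$.
\end{proof}

For instance, let $x^TAx=(x_2-\sqrt t\,x_1)^2+(x_3-\sqrt t\,x_4)^2$ with a nonsquare integer $t>0$. Then $\Delta=4t$ and $d_2=2\sqrt t$. The integer infimum equals the real minimum $4\sqrt t$ for $t=2,3,5,6$. For $t=7$, it is $2\sqrt{29}$ instead of $2\sqrt{28}$.

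\section{Rate of convergence}
We next ask how large an integer matrix must be to come close to the minimum. Let
$$
\err_k(A,T)=\min\big\{\tr(X^TAX)\,:\,X\in\SpZ,\ \|X\|\leq T\big\}-2\sum_{j=1}^kd_j.
$$

\begin{theorem}\label{theo:rate}
Let $1\leq m\leq k\leq n$ and $n\geq4m$, and let $c$ be as in \eqref{eq:c}. Fix $A_0$ as in \eqref{eq:will} with a gap at $k$. Then, for almost every $g\in G$, the matrix $A=g^TA_0g$ satisfies
$$
\lim_{T\to\infty}\frac{\log\err_k(A,T)}{\log T}=-\frac{2m(m+1)}{c}.
$$
\end{theorem}

The assumptions on $m,k,n$ are in force throughout the preparations. Give $G/\Gamma$ its invariant probability measure, and let $\pi(g)\psi(x)=\psi(g^{-1}x)$ for $\psi\in L^2(G/\Gamma)$. Every element of $H$ has the form $u_1au_2$ with $u_1,u_2\in\U(m)$ and
$$
a=\diag(a^{}_1,\ldots,a^{}_m,a_1^{-1},\ldots,a_m^{-1}),\qquad a_1\geq\cdots\geq a_m\geq1.
$$
Let $a_T$ be the element with all $a_i=T$. Let $\beta_T$ be the distribution of $u_1a_Tu_2$ for independent uniformly distributed $u_1,u_2$. The averaging operator $\pi(\beta_T)$ is self-adjoint, since $a_T^{-1}$ is conjugate to $a_T$ under $\U(m)$.

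For $0\leq r\leq n$, let $L_r=\spn\{\e_{n-r+1},\ldots,\e_n\}$ and $Z_r=H_{L_r}$. The group $Z_r$ is abelian. Its characters are $I+tN_w\mapsto\exp(\mathrm it\xi(w))$, where $\xi$ is a real quadratic form on $L_r$. Let $\mathsf P$ be the projection-valued spectral measure of the restriction of $\pi$ to $Z_n$. We denote by $\calH_r$ the range of $\mathsf P\{\rank\xi=r\}$ for $r<2m$, and by $\calH_{2m}$ the range of $\mathsf P\{\rank\xi\geq2m\}$. Thus,
$$
L^2(G/\Gamma)=\calH_0\oplus\calH_1\oplus\cdots\oplus\calH_{2m}.
$$
The invariance of these spaces is due to Howe \cite{Howe82}, and the norm bound below combines his analysis with the spectral radius argument of \cite{CowlHH88}. We include the proofs.

\begin{lemma}\label{lem:rank}
The spaces $\calH_r$ are $G$-invariant, and $\calH_0$ consists of the constants. For $1\leq r\leq2m$ and every $\delta>0$,
$$
\big\|\pi(\beta_T)|_{\calH_r}\big\|^2\lesssim T^{-\alpha_r+\delta},\qquad\mbox{where}\quad\alpha_r=\sum_{i=1}^m\min(2i,r).
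$$
\end{lemma}
\begin{proof}
Fix $1\leq r\leq2m$, and let $\Sigma$ be the set of forms on $L_n$ that have rank at least $r$ but are degenerate on $L_r$. For each $\xi$, the set of $g\in\mathrm{GL}(L_n)$ with $g\xi\in\Sigma$ is null. By Fubini's theorem and separability, $\mathsf P(g^{-1}\Sigma)=0$ for some $g$. This projection is conjugate to $\mathsf P(\Sigma)$ under the stabilizer of $L_n$ in $G$. Hence, $\mathsf P(\Sigma)=0$, that is,
\begin{equation}\label{eq:howe}
\mathsf P\{\rank\xi<r\}=\mathsf P\{\xi\mbox{ is degenerate on }L_r\}.
\end{equation}
The left-hand side commutes with the stabilizer of $L_n$. The right-hand side is a spectral projection of $Z_r$ and commutes with the stabilizer of $L_r$. These two maximal parabolic subgroups generate $G$, so all $\calH_r$ are invariant. On $\calH_0$, the group $Z_n$ acts trivially, and hence so does its normal closure $G$.

Let $U$ be the group whose Lie algebra is spanned by the matrices $N_{w,l}=(wl^T+lw^T)J$ with $w\in W_0+L_r$ and $l\in L_r$. As $L_r\subset W_0^\perp$, we have $[N_{w,l},N_{w',l'}]=\omega(w,w')N_{l,l'}$. The group $H$ normalizes $U$, and $Z_r$ is central in $HU$. We decompose $\calH_r$ as a direct integral over the characters $\xi$ of $Z_r$. By \eqref{eq:howe}, almost all of them are nondegenerate. It suffices to bound $\pi(\beta_T)$ uniformly on the fibers.

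On a fiber, $U$ acts through the Heisenberg group of $(W_0\otimes L_r,\omega\otimes\xi)$. By the Stone--von Neumann theorem, the fiber is $L^2(\R^{m\times r})\otimes\mathcal K$. The double cover of $H$ acts on the first factor by a tensor product of $r$ oscillator representations or their duals, and on $\mathcal K$ by some unitary representation. On the first factor, $a$ acts by a unitary dilation, and each Hermite function generates a finite-dimensional space of Schwartz functions under the cover of $\U(m)$. So the finite sums $\psi$ of tensors with a Hermite function as first factor, which are dense, satisfy
\begin{equation}\label{eq:decay}
|\langle\pi(u_1au_2)\psi,\psi\rangle|\leq C_\psi(a_1\cdots a_m)^{-r/2}.
\end{equation}

Let $\rho=(m,\ldots,1)$ and $\lambda_i=\max(\rho_i-r/2,0)$. Both $\lambda$ and $\rho-\lambda$ are dominant. The spherical function $\varphi_\lambda$ of $H$ therefore obeys the standard bounds \cite[Section 4.6]{GangV88}
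$$
\prod_ia_i^{\lambda_i-\rho_i}\leq\varphi_\lambda(a)\lesssim(1+\log a_1)^{C}\prod_ia_i^{\lambda_i-\rho_i}.
$$
Thus, the right-hand side of \eqref{eq:decay} is at most $C_\psi\varphi_\lambda(a)$. Integration against $\varphi_\lambda$ is multiplicative for the convolution of bi-$\U(m)$-invariant measures. Hence, $\langle\pi(\beta_T)^{2j}\psi,\psi\rangle\leq C_\psi\varphi_\lambda(a_T)^{2j}$ for all $j$. By the spectral theorem, the norm on the fiber is at most $\varphi_\lambda(a_T)\lesssim T^{(-\alpha_r+\delta)/2}$.
\end{proof}

The exponent $\alpha_{2m}=m(m+1)$ is the one we need, and the others are smaller. We will compensate for this loss by showing that the spaces $\calH_r$ with $r<2m$ are small. Let $\calV_r$ be the variety of quadratic forms on $\C^{2n}$ that vanish on $L_{n-k}$ and have rank at most $r$ on every isotropic subspace. Put $\kappa_r=\dim\calV_r$.

\begin{lemma}\label{lem:dim}
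For $1\leq r<2m$, it holds that $m(m+1)\kappa_r\leq c\,\alpha_r$.
\end{lemma}
\begin{proof}
We first show that every $\xi\in\calV_r$ has rank at most $r$. Let $V$ be an isotropic subspace of the largest dimension $i\leq r$ on which $\xi$ is nondegenerate. Adding any vector of $V^\perp$ to $V$ gives an isotropic subspace. By maximality, $\xi$ has rank $i$ on $V^\perp$. As $V^\perp$ has codimension $i$, we get $\rank\xi\leq3i$. Therefore, $\dim V+\dim(\ker\xi)^\perp\leq4i\leq2n$. The complex symplectic group is transitive on lines, so by Kleiman's transversality theorem a general translate of $V$ meets $(\ker\xi)^\perp$ only in $0$. The form $\xi$ is still nondegenerate on such a translate. Replacing $V$ by it, we have $V^\perp+\ker\xi=\C^{2n}$, and hence $\rank\xi=i\leq r$.

After a permutation of the coordinates, $\xi$ has the matrix $\left[\begin{smallmatrix}0&B\\B^T&C\end{smallmatrix}\right]$ with $B$ of size $(n-k)\times(n+k)$. If $\rank B=j$, then $\rank\xi$ equals $2j$ plus the rank of the form $C$ on $\ker B$. Put $t=r-j$. Then $B$ depends on $j(2n-j)$ parameters and, for given $B$, the matrix $C$ depends on $t(n+k)-t(t-1)/2$ parameters. Consequently,
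\begin{equation}\label{eq:kappa}
\kappa_r\leq\max_{0\leq j\leq r/2}\Big(r(n+k)+j(n-k)-j^2-\frac{t(t-1)}2\Big).
\end{equation}

If $m=1$, then $r=\alpha_r=1$ and $\kappa_r\leq n+k$. The difference $c-2(n+k)$ is concave in $k$. It equals $2n-6$ at $k=1$ and $n^2-3n-2$ at $k=n$, so it is positive.

Let $m\geq2$, and put $\tau=r/2$ and $\ell=3n+k$. We have
$$
4j^2+2t(t-1)-(r^2-1)=(t-j-1)^2+2j(j-1)\geq0,
$$
so \eqref{eq:kappa} gives $\kappa_r\leq\tau(\ell-\tau)+\frac14$. Direct summation gives $\alpha_r\geq\tau(2m+1-\tau)-\frac14$. Hence,
$$
(\ell-m)\alpha_r-(m+1)\kappa_r\geq\tau(m-\tau)(\ell-2m-1)-\frac{\ell+1}4\geq0,
$$
because $\tau(m-\tau)\geq\frac34$ and $\ell\geq3m+2$. Finally, $c-m(\ell-m)$ is concave in $k$. It equals $m(n-4m)$ at $k=m$ and $n(n-4m)+n-m$ at $k=n$. Thus, $c\geq m(\ell-m)$, and the claim follows.
\end{proof}

Fix a basis $\zeta_i$ of the Lie algebra of $G$, and let $\Lambda=(1-\sum_i\pi(\zeta_i)^2)^{1/2}$. By Nelson's theorem \cite{Nels59}, this defines a self-adjoint operator, and the common domain of its powers is the space of smooth vectors. For $\psi\in L^2(G/\Gamma)$, we define a function on $G/Z_{n-k}$ by averaging over a compact torus:
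$$
\calP\psi(gZ_{n-k})=\int_{Z_{n-k}/(Z_{n-k}\cap\Gamma)}\psi(gz\Gamma)\,dz.
$$
The map $\calP$ is $G$-equivariant. It is bounded into $L^2(\Omega)$ for every relatively compact $\Omega\subset G/Z_{n-k}$. The next lemma says that the functions in $\calP\calH_r$ behave like functions of only $\kappa_r$ variables. Hilbert--Schmidt norms were used to bound point evaluations of automorphic forms in \cite{BernR02}, and the extra variable in the proof is a familiar device from the study of nodal sets.

\begin{lemma}\label{lem:HS}
There is a relatively compact open neighborhood $\Omega$ of the base point $o\in G/Z_{n-k}$ such that $\calP\Lambda^{-\sigma}:\calH_r\to L^2(\Omega)$ is a Hilbert--Schmidt operator whenever $1\leq r<2m$ and $2\sigma>\kappa_r$.
\end{lemma}
\begin{proof}
We start by counting Taylor polynomials. Let $\mathcal U$ be the complex enveloping algebra of $G$, filtered by the spaces $\mathcal U_j$ of elements of order at most $j$. The associated graded algebra is the algebra of polynomials in a quadratic form $\xi$ on $\C^{2n}$, where $N_w$ corresponds to $\xi\mapsto\xi(w)$. Let $\mathcal I\subset\mathcal U$ be the annihilator of the smooth vectors of $\calH_r$. By the definition of $\calH_r$, it contains the minors of order $r+1$ of $\xi|_{L_n}$, viewed in the commutative enveloping algebra of $Z_n$. As a two-sided ideal, it also contains their conjugates under the complex symplectic group.

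Let $\mathcal I'=\mathcal I+\mathfrak z\,\mathcal U$, where $\mathfrak z$ is the Lie algebra of $Z_{n-k}$. The leading terms of this right ideal span a homogeneous ideal whose zero set lies in $\calV_r$. By the theory of the Hilbert polynomial,
$$
\dim\,\mathcal U_j/(\mathcal I'\cap\mathcal U_j)\lesssim j^{\kappa_r},\qquad j\geq1.
$$
For a smooth vector $\psi\in\calH_r$, the functional $u\mapsto(u\calP\psi)(o)$ on $\mathcal U$ vanishes on $\mathcal I'$, because the vector fields from $\mathfrak z$ vanish at $o$. Its restriction to $\mathcal U_j$ determines the Taylor polynomial of degree $j$ of $\calP\psi$ at $o$, taken in a fixed analytic chart. So these polynomials lie in a space of dimension $O(j^{\kappa_r})$.

Now let $R\geq1$, and let $\psi$ be a unit vector in the spectral subspace $\calH_r^R\subset\calH_r$ on which $\Lambda\leq R$. The function $f(x,y)=\calP(\cosh(y\Lambda)\psi)(x)$ solves
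$$
\Big(\partial_y^2+\sum_i\zeta_i^2-1\Big)f=0.
$$
This equation is elliptic, has analytic coefficients, and does not depend on $R$. On a fixed neighborhood of $(o,0)$, the $L^2$-norm of $f$ is $O(e^R)$. The interior estimates for such equations \cite[Section 7.5]{Horm63} bound the derivatives of order $j$ by $C^{j+1}j!\,e^R$ on a smaller fixed neighborhood. Hence, there is a fixed $\Omega$ on which $\calP\psi$ differs from its Taylor polynomial of degree $j$ by $O(e^R2^{-j})$.

Thus, $\calP:\calH_r^R\to L^2(\Omega)$ has norm $O(1)$ and, for each $j$, lies within $O(e^R2^{-j})$ of an operator of rank $O(j^{\kappa_r})$. The sum of its squared singular values is therefore at most a constant times
$$
R^{\kappa_r}+\sum_{j\geq2R}j^{\kappa_r}e^{2R}4^{-j}\lesssim R^{\kappa_r}.
$$
Splitting the spectrum of $\Lambda$ dyadically, we bound the squared Hilbert--Schmidt norm of $\calP\Lambda^{-\sigma}$ by a constant times $\sum_{i\geq0}2^{i(\kappa_r-2\sigma)}<\infty$.
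\end{proof}

The three lemmas combine into the following approximation result.

\begin{proposition}\label{prop:approx}
Let $\calM\subset\Spkn$ be a nonempty embedded submanifold of codimension $c'\geq c$, and let $0<\eta<m(m+1)/c'$. Then there is a compact set $\mathcal C\subset\calM$ with the following property. For almost every $g\in G$ and all large $T$, there are $X\in\SpZ$ and $h\in H$ such that
$$
\|X\|\leq T\qquad\mbox{and}\qquad\operatorname{dist}(h^{-1}gX,\mathcal C)\leq T^{-\eta}.
$$
\end{proposition}
\begin{proof}
Fix $\eta'$ with $\eta<\eta'<m(m+1)/c'$ and a small $\delta>0$, and put $\eps=T^{-\eta'}$. Let $\phi_\eps$ be the probability density on $G$ obtained by rescaling a fixed even bump function in exponential coordinates to width $\eps$. Its derivatives of order $j$ have $L^1$-norm $O(\eps^{-j})$. Hence, $\|\Lambda^\sigma\pi(\phi_\eps)\|\lesssim\eps^{-\sigma}$ for even integers $\sigma\geq0$ and, by H\"older's inequality, for all $\sigma\geq0$.

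Consider the functionals $\Psi_x(\psi)=\calP(\pi(\phi_\eps)\psi)(x)$. The integral of $\|\Psi_x|_{\calH_r}\|^2$ over $x\in\Omega$ is the squared Hilbert--Schmidt norm of $\calP\pi(\phi_\eps)$ on $\calH_r$. By Lemma~\ref{lem:HS}, it is $O(\eps^{-\kappa_r-\delta})$. By Markov's inequality, there is a point $x=g_\eps Z_{n-k}$, with $g_\eps$ in a fixed compact set, such that
\begin{equation}\label{eq:point}
\big\|\Psi_x|_{\calH_r}\big\|^2\lesssim\eps^{-\kappa_r-\delta}\qquad\mbox{for all } 1\leq r<2m.
\end{equation}

We now take three independent random elements of $G$. The element $s$ has a fixed smooth compactly supported density on the submanifold $\{s\in G:sE\in\calM\}$, which has codimension $c'$. The element $b$ has the density $\phi_\eps$. The element $z$ is uniformly distributed in a bounded fundamental domain of $Z_{n-k}\cap\Gamma$ in $Z_{n-k}$. Let $\mathcal C$ be the support of the distribution of $sE$, and put
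$$
y=s\,(g_\eps^{-1}b\,g^{}_\eps)\,z.
$$
Since $zE=E$, the matrix $yE$ lies within $O(\eps)$ of $\mathcal C$. Moreover, $y$ stays in a fixed compact set and has a continuous density of size $O(\eps^{-c'})$. So the density $f$ of $y\Gamma$ on $G/\Gamma$ satisfies $\int f=1$ and $\|f\|^2\lesssim\eps^{-c'}$. On the other hand, $\int f\psi$ is the expectation of $\Psi_x(\pi(g_\eps s^{-1})\psi)$. As $\calH_r$ is $G$-invariant, \eqref{eq:point} shows that the component of $f$ in $\calH_r$ has squared norm $O(\eps^{-\kappa_r-\delta})$ for $1\leq r<2m$. Lemma~\ref{lem:rank} now gives
$$
\|\pi(\beta_T)f-1\|^2\lesssim T^{\eta'c'-m(m+1)+\delta}+\sum_{r=1}^{2m-1}T^{\eta'(\kappa_r+\delta)-\alpha_r+\delta}.
$$
By Lemma~\ref{lem:dim} and the choice of $\eta'$, all exponents are negative if $\delta$ is small enough.

The left-hand side bounds the measure of the set on which $\pi(\beta_T)f$ vanishes. By the Borel--Cantelli lemma, $\pi(\beta_T)f(g\Gamma)>0$ for almost every $g$ and all large $T=2^i$. In that case, there are $h\in H$ with $\|h\|=T$ and $\gamma\in\Gamma$ such that $h^{-1}g\gamma E$ lies within $O(\eps)$ of $\mathcal C$. The matrix $X=\gamma E$ has norm $O(T)$. Since $\eta<\eta'$, the constants and the restriction to powers of two can be absorbed.
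\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:rate}]
For $A=g^TA_0g$, the error $\err_k(A,T)$ is the minimum of $F(gX)$ over all $X\in\SpZ$ with $\|X\|\leq T$. By Lemma~\ref{lem:near} with $\eps=0$, the zero set of $F$ is $\calM=HE\,\U(k)$. This is a closed orbit of $H\times\U(k)$ with stabilizer isomorphic to $\U(m)$. It is therefore an embedded submanifold of dimension $m(m+1)+k^2$, and its codimension is $c$.

The function $F$ is smooth and nonnegative, so near a compact subset of $\calM$ it is bounded by a multiple of the squared distance to that subset. It is also $H$-invariant. Hence, Proposition~\ref{prop:approx} gives $\err_k(A,T)\lesssim T^{-2\eta}$ for every $\eta<m(m+1)/c$ and almost every $g$.

For the opposite bound, let $\eta>m(m+1)/c$ and
$$
\mathcal B_T=\{Y\in\Spkn\,:\,\|Y\|\leq T,\ F(Y)\leq T^{-2\eta}\}.
$$
In the decomposition $u_1au_2$, the Haar measure of $H$ has a density bounded by a multiple of $\prod_ia_i^{2(m+1-i)}$ with respect to $\prod_ida_i/a_i$. So a ball of radius $O(T)$ in $H$ has measure $O(T^{m(m+1)})$, and it is covered by $O(T^{m(m+1)})$ left translates of a fixed compact set. By Lemma~\ref{lem:near}, $\mathcal B_T$ is covered by as many translates of the $O(T^{-\eta})$-neighborhood of a fixed compact subset of $\calM$. The $G$-invariant volume of $\mathcal B_T$ is therefore $O(T^{m(m+1)-\eta c})$.

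The stabilizer of $E$ in $G$ is a symplectic group of order $2n-2k$, and $\Gamma$ meets it in a lattice. Since $\SpZ=\Gamma E$, unfolding gives
$$
\int_{G/\Gamma}\#\{X\in\SpZ:gX\in\mathcal B_T\}\,d(g\Gamma)=C\operatorname{vol}(\mathcal B_T)
$$
with a finite constant $C$. The right-hand side is summable over $T=2^i$. Hence, for almost every $g$ and all large $i$, no $gX$ lies in $\mathcal B_{2^i}$. As $\|gX\|\leq\|g\|\,\|X\|$, we obtain $\err_k(A,T)\gtrsim T^{-2\eta}$. Letting $\eta$ tend to $m(m+1)/c$ from both sides along a sequence completes the proof.
\end{proof}

\begin{remark}
Take $k=n$ and $\calM=Hg_0$ in Proposition~\ref{prop:approx}. It follows that the Diophantine exponent of $\Gamma$ on $G/H=\mathrm{Sp}(2n-2m,2n)$, in the sense of \cite[Definition 1.1]{GhosGN18}, is at most
$$
\frac{\dim G/H}{m(m+1)}=\frac{(n-m)(2n+2m+1)}{m(m+1)}.
$$
This is the volume lower bound of \cite[Theorem 3.1]{GhosGN18}. So it is the exact value of the exponent for all $m\geq1$ and $n\geq4m$.
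\end{remark}

\begin{remark}
The lower bound for $\err_k(A,T)$ was proved without the assumption $n\geq4m$, and it holds whenever $1\leq m<n$ and $k\geq m$. We have not proved the matching upper bound for $n<4m$, and we have not determined the exponent for $k<m$.
\end{remark}

\end{document}
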